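\documentclass[a4paper,10pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title[Which functions are optimal controls?]{Which Functions are Optimal Controls? A Characterization for Polynomial Problems with a Unique Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

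\begin{abstract}
This article characterizes the functions that occur as a component of the unique optimal control of a polynomial optimal control problem. The problems have control-affine dynamics and a box of admissible actions, and their running cost and path constraints are convex in the control. No constraint qualification or second order condition is imposed. We prove that a measurable function $w:[0,1]\to[-1,1]$ occurs if and only if, on some open dense set of times, it is analytic and satisfies one algebraic differential equation. Nothing restricts the remaining set of times or the values of $w$ on it. Three inputs suffice, without path or terminal constraints, and one problem serves all equations of bounded order and degree through the choice of its initial state. With two inputs, one fixed problem reproduces every such measurable function, subject to no condition, outside a set of arbitrarily small measure. This is impossible with one input when there are no constraints besides the box and the running cost does not depend on the control. As a consequence, over the initial states of one polynomial problem, best approximation of a continuous component of the optimal control by free-knot splines or adaptively placed Gaussians can converge arbitrarily slowly.
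\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A direct method for an optimal control problem (OCP) searches for the control in a family with finitely many parameters, and mesh refinement spends these parameters where the control is irregular. Error guarantees for such methods rest on knowing what an optimal control looks like. Strong convexity and a constraint qualification make it Lipschitz \cite{Hag79}, and uniform error estimates are available in that setting \cite{DH01}. Ganguly, D'Silva and Chatterjee \cite{GDC24} prove such an estimate for Gaussian quasi-interpolation, and treat kinks and jumps by wavelet localization and local refinement. They also point to two limits of any such scheme. One is Fuller's problem \cite{Ful63}, whose control switches infinitely often. The other is an example from \cite[\S23.3]{Cla13} in which an arbitrary measurable function is the unique optimal control of a problem with $\mathcal C^\infty$ data.

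The second example writes the desired trajectory into the cost function, so it says nothing about problems given by formulas. This leaves a basic question: \emph{which controls can a solver meet when the data are polynomials?}

The closest earlier result is due to Sussmann \cite{Sus86}. For real analytic systems with a scalar input entering linearly, he proved that a reachable state can be reached by a control that is analytic on an open dense set of times; see also \cite{Sus86b,Agr95}. He showed that nothing of this kind holds for $\mathcal C^\infty$ systems, and asked how much more regularity can be proved in general. More is known under genericity assumptions. For generic single-input systems, time-optimal controls are smooth outside a countable set \cite{BS19}, although chattering persists under perturbations \cite{ZB94}.

A separate line of work concerns universal differential equations. Rubel \cite{Rub81} glued flat bumps to obtain one algebraic differential equation whose solutions approximate every continuous function. Boshernitzan \cite{Bos86} gave related universal formulae, and Bournez and Pouly \cite{BP20} found a polynomial differential equation that does the same with unique analytic solutions. These are theorems of approximation. Our concern is with exact equality.

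\subsection*{Our contributions}
We answer the question above for the components of unique optimal controls, within the class of problems described in \S\ref{sec:problem}.
\begin{enumerate}[label=\textup{\Alph*.},leftmargin=*]
\item (An exact characterization.) Suppose that the running cost and the path constraints are convex in the control. A measurable $w:[0,1]\to[-1,1]$ is a component of the unique optimal control of a polynomial problem if and only if it is analytic and satisfies one algebraic differential equation on an open dense set (Theorem \ref{thm:main}). The analyticity is a variant of Sussmann's theorem. What we add are the single equation and the converse. The converse shows that, for polynomial problems with at least three inputs, no further property of a component can be proved in general.

\item (A universal problem with two inputs.) There is one polynomial problem with two inputs with the following property. For every measurable $w:[0,1]\to[-1,1]$ and every $\varepsilon>0$ there is an initial state for which the optimal control is unique and its first component \emph{equals} $w$ outside a set of measure less than $\varepsilon$ (Theorem \ref{thm:two}). One input does not suffice for problems of the same type, that is, with no constraints besides the box and a running cost independent of the control (Theorem \ref{thm:one}).

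\item (No rate for mesh refinement.) For one polynomial problem, as the initial state varies, best approximation of a continuous component of the optimal control converges arbitrarily slowly, even if knots, degrees, centers and widths are all chosen freely (Corollary \ref{cor:slow}).
\end{enumerate}

The construction borrows four known devices: gluing flat bumps \cite{Rub81}, storing a sequence in the digits of one real number (compare \cite{Bos86,BP20}), detecting integers by trigonometric equations \cite{Ric68}, and Prony's recovery of an exponential sum from a Hankel matrix. We combine them so that a control of zero cost must consist of a prescribed dense family of arcs, each of which verifies its own parameters.

\subsection*{Organization}
The class of problems is fixed in \S\ref{sec:problem}, and \S\ref{sec:background} lists the published results we use. The main results are stated in \S\ref{subsec:statements}. Necessity is proved in \S\ref{subsec:necessity}, the constructions occupy \S\ref{subsec:labels} and \S\ref{subsec:sufficiency}, and single-input problems are treated in \S\ref{subsec:one}. Illustrations and numerical consequences are in \S\ref{sec:illustrations}.

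\subsection*{Notation}
We write $\N=\{1,2,\dots\}$, and $|\cdot|$ is the Euclidean norm. Analytic means real analytic. Controls that agree almost everywhere are identified. The total variation of $v$ on $[0,1]$ is $\operatorname{Var}v$. The dimension of a convex set is that of its affine hull. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$.

\section{Problem Statement}\label{sec:problem}

Let $d,m\in\N$ and $\bar x\in\R^d$. We consider
\begin{equation}\label{eq:OCP}
\begin{aligned}
&\inf_{u(\cdot)} && c_F(x(1))+\int_0^1 c(x(t),u(t))\,dt\\
&\text{subject to} &&
\begin{cases}
\dot x(t)=f(x(t))+G(x(t))u(t),\quad x(0)=\bar x,\\
h_j(x(t),u(t))\le0\ \text{ for a.e. }t,\ \ j=1,\dots,n_h,\\
u(t)\in\U:=[-1,1]^m\ \text{ for a.e. }t,\qquad r_F(x(1))\le0,
\end{cases}
\end{aligned}
\end{equation}
over measurable controls whose trajectories exist on $[0,1]$. The problem data are as follows:
\begin{enumerate}[label=(\ref{eq:OCP}-\alph*),leftmargin=*,align=left]
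\item\label{d:poly} $f,G,c,c_F,h_j$ and $r_F$ are polynomial, with real coefficients;
\item\label{d:conv} $c(x,\cdot)$ and $h_j(x,\cdot)$ are convex on $\U$ for every $x$.
\end{enumerate}
We call \eqref{eq:OCP} with these data a \emph{polynomial problem}. It is \emph{free} if it has no path or terminal constraints and $c$ does not depend on $u$. The initial state is regarded as an argument of the problem, and is an arbitrary real vector.

\begin{definition}\label{def:dda}
Let $\nu\in\N$. A measurable $w:[0,1]\to[-1,1]$ is \emph{densely differentially algebraic of class $\nu$} if there are an open dense set $O\subset(0,1)$ and a nonzero real polynomial $P$ of degree at most $\nu$ such that, after a change on a null set, $w$ is analytic on $O$ and
\[
P\bigl(w(t),w'(t),\dots,w^{(\nu)}(t)\bigr)=0\qquad\text{for all }t\in O.
\]
\end{definition}

\begin{remark}
The set $O$ may have arbitrarily small measure, and $w$ is unrestricted outside it. On different components of $O$ the function may follow unrelated solutions of the equation, including singular ones.
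\end{remark}

\section{Mathematical background on semialgebraic differential inclusions}\label{sec:background}

This section is needed only in \S\ref{subsec:necessity}. A Nash map or manifold is one that is analytic and semialgebraic. A \emph{cell} is a Nash submanifold that is Nash diffeomorphic to some $\R^s$. We use the following facts.

\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item\label{S1} \cite{BCR98} Finitely many semialgebraic sets are unions of cells of one finite partition. A semialgebraic set-valued map with nonempty values has a semialgebraic selection. A semialgebraic map on a cell is Nash outside a closed semialgebraic subset of smaller dimension. Semialgebraic maps do not raise dimension, and a semialgebraic subset of $\R^D$ of dimension less than $D$ lies in the zero set of a nonzero polynomial.

\item\label{S2} \cite{DP11} A semialgebraic map $W$ on $\R^s$ with nonempty compact values is locally Lipschitz for the Hausdorff distance outside a closed semialgebraic set of dimension less than $s$.\footnote{Here is a short argument. By Hardt triviality the graph is proper over the complement of such a set. Take a finite Whitney stratification of the graph, and also remove the closure of the critical values of the projections of the strata. By condition (a) and properness, over a compact ball these projections have uniformly bounded right inverses. Hence a segment in the ball lifts, from any starting point, to a path of bounded speed in the graph, which can leave a stratum only for one of smaller dimension.}

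\item\label{S3} \cite{BDLS07} Let $H:\R^D\to\R$ be semialgebraic and locally Lipschitz, with Clarke gradient $\partial H$. There is a finite partition into cells $M$ such that $H|_M$ is Nash and every element of $\partial H(y)$, $y\in M$, restricts on $T_yM$ to $d(H|_M)(y)$. This property passes to finer partitions.

\item\label{S4} \cite[\S3.2 and \S3.5]{Cla83} Let $W$ be locally Lipschitz on $\R^s$ with nonempty compact convex values, and put $H(x,p)=\max_{v\in W(x)}\ip pv$. Let $\gamma$ solve $\dot\gamma\in W(\gamma)$ on $[t_0,t_1]$, and let $\eta$ be a $\mathcal C^1$ map into a Euclidean space. Let $\mathcal A$ be the set of values $\eta(\tilde\gamma(t_1))$, where $\tilde\gamma$ ranges over the solutions that start at $\gamma(t_0)$ and stay in a fixed tube around $\gamma$. If $\eta(\gamma(t_1))$ is not interior to $\mathcal A$, there are a Lipschitz curve $p$ and a vector $b\ne0$ such that
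\[
(-\dot p,\dot\gamma)\in\partial H(\gamma,p),\quad \ip p{\dot\gamma}=H(\gamma,p)\ \text{ a.e.},\qquad p(t_1)=D\eta(\gamma(t_1))^\top b .
\]

\item\label{S5} (Filippov; see \cite[\S3.1]{Cla83}) For $W$ and $\gamma$ as in \ref{S4} and any time $t_*\in[t_0,t_1]$, through every point sufficiently close to $\gamma(t_*)$ there passes at time $t_*$ a solution that is as uniformly close to $\gamma$ as we wish.
\end{enumerate}

Two observations will be used repeatedly. First, given a continuous curve and a finite partition into cells, every time interval contains a subinterval on which the curve stays in one cell. Indeed, the preimage of some cell is dense in a subinterval, and it is locally closed. Second, suppose that a property can be arranged on any cell after removing a semialgebraic subset of smaller dimension and subdividing the rest into cells. Then, by descending induction on dimension, it can be arranged on all cells of a finite partition.

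\section{Main results}\label{sec:main}

\subsection{Statements}\label{subsec:statements}

\begin{theorem}\label{thm:main}
For a measurable $w:[0,1]\to[-1,1]$ the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item\label{m1} For some polynomial problem \eqref{eq:OCP}, with data \ref{d:poly}--\ref{d:conv}, and some initial state, there is a unique optimal control and $w$ is one of its components.
\item\label{m2} The same holds for a free polynomial problem with three inputs and rational coefficients.
\item\label{m3} The function $w$ is densely differentially algebraic of some class $\nu$.
\end{enumerate}
Moreover, for each $\nu$ one problem $\mathbf P_\nu$ as in \ref{m2} serves all functions of class $\nu$. Only the initial state depends on $w$.
\end{theorem}

\begin{theorem}\label{thm:two}
There is a free polynomial problem with two inputs and rational coefficients with the following property. For every measurable $w:[0,1]\to[-1,1]$ and every closed nowhere dense set $K_0\subset[0,1]$ there is an initial state for which the optimal control $u^*$ is unique and $u_1^*=w$ a.e.\ on $K_0$. In particular, for every $\varepsilon>0$ one can arrange that $u_1^*=w$ outside a set of measure less than $\varepsilon$.
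\end{theorem}

\begin{theorem}\label{thm:one}
Suppose that a free polynomial problem with one input has a unique optimal control $u^*$ for some initial state. Then, up to a null set, $[0,1]$ is a countable union of measurable sets on each of which $u^*$ is Lipschitz. There is a measurable $w:[0,1]\to[-1,1]$ that agrees with no such control on any set of positive measure.
\end{theorem}

\begin{remark}\label{rem:constraints}
In the problems we construct, $c$ and $c_F$ are nonnegative and the optimal value is zero. One may therefore impose the path constraint $c(x(t))\le0$ and the terminal constraint $c_F(x(1))\le0$, and replace the cost by $\int_0^1(|x|^2+|u|^2)\,dt$, without changing the solution. Thus, in the absence of a constraint qualification, strong convexity of the cost does not shrink the class in Theorem \ref{thm:main}.
\end{remark}

\subsection{Necessity}\label{subsec:necessity}

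A \emph{convex system} is a semialgebraic set $W\subset\R^D\times\R^D$ whose fibers $W(x)$ are compact and convex, possibly empty. A \emph{trajectory} is a Lipschitz curve on a compact interval with $\dot\gamma\in W(\gamma)$ a.e. It is \emph{rigid} if no other trajectory on that interval has the same initial and final points. Rigidity passes to subintervals, and to subsystems of which $\gamma$ is a trajectory.

A \emph{model} is a triple $(M,X,\pi)$ consisting of a cell $M$, a Nash vector field $X$ on $M$, and a Nash map $\pi:M\to\R^D$. A curve \emph{follows} the model on an interval if it is there the image under $\pi$ of an integral curve of $X$.

\begin{proposition}\label{prop:rigid}
For every convex system there is a finite list of models with the following property. For every rigid trajectory, every time interval contains a subinterval on which the trajectory follows a model of the list.
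\end{proposition}

\begin{proof}
Let $e$ be the largest dimension of a fiber and $s$ the dimension of $\{x:W(x)\ne\varnothing\}$. We use induction on $(e,s)$ in the lexicographic order, for all $D$ at once. The induction hypothesis will be applied to finitely many systems that depend only on $W$, so the list stays finite.

\step{Step 1: reductions.}
Partition $\R^D$ into cells compatible with the domain of $W$. While a trajectory stays in a cell $S$, it is a trajectory of the subsystem $W(x)\cap T_xS$, $x\in S$, which we transport to $\R^{\dim S}$. This increases neither $e$ nor $s$. We now cut the cells further by \ref{S1} and \ref{S2}. Pieces of dimension less than $s$, and pieces whose fibers have dimension less than $e$, are covered by the induction hypothesis. We may therefore assume that $D=s$, that $W$ is locally Lipschitz with all fibers of dimension $e$, and that Nash vector fields $X_0,\dots,X_e$ span the affine hull of $W(x)$ at every $x$. If $e=0$, then $X_0$ gives the required model. Let $e\ge1$.

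Let $\I(x)$ be the span of the values at $x$ of the fields $X_j-X_0$ and of all their iterated brackets with $X_0,\dots,X_e$. Finitely many of these fields realize the maximal dimension of $\I$ outside the zero set of a nonzero Nash function. After cutting once more, we may assume that $\I$ has constant dimension. It is then involutive and invariant under brackets with $X_0$.

\step{Step 2: a costate that does not annihilate $\I$.}
Let $\gamma$ be rigid. Inside any given interval choose $t_0<t_1<t_2$ such that $\gamma$ is differentiable at $t_2$ and $\gamma([t_0,t_2])$ lies in a Frobenius chart $(\xi,\eta)$, in which $\I=\operatorname{span}\partial_\eta$. The $\xi$-component of $X_0$ does not depend on $\eta$, and $W(x)\subset X_0(x)+\I(x)$. Hence, along all trajectories in the chart, $\xi$ solves the same analytic differential equation.

Define $\mathcal A$ as in \ref{S4}, with a tube contained in the chart. We claim that $\eta(\gamma(t_1))$ is not interior to $\mathcal A$. Since $e\ge1$, there is $v\in W(\gamma(t_2))$ with $v\ne\dot\gamma(t_2)$. The projection of $v$ onto $W(x)$ is continuous in $x$, so Peano's theorem gives a short trajectory that ends at $\gamma(t_2)$ with velocity $v$. Continue an arbitrarily short piece of it backward by \ref{S5}. This produces trajectories $\hat\gamma\ne\gamma$ on $[t_1,t_2]$ that end at $\gamma(t_2)$ and are arbitrarily close to $\gamma$. They have the same $\xi$-component as $\gamma$. If the claim failed, one of the points $\hat\gamma(t_1)$ could be reached from $\gamma(t_0)$ at time $t_1$, and concatenation would contradict rigidity.

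Thus \ref{S4} provides a costate $p$. Since $p(t_1)=D\eta^\top b$ with $b\ne0$, the covector $p(t)$ does not annihilate $\I(\gamma(t))$ for $t\le t_1$ near $t_1$.

\step{Step 3: the lifted systems.}
Partition $\R^s\times\R^s$ into cells $M$ as in \ref{S3}, for the Hamiltonian $H$ of \ref{S4}. We may assume that the projection $(x,p)\mapsto x$ has constant rank on each cell. On a cell where this rank is $s$, let $W_M(x,p)$ be the set of $(v,q)\in T_{(x,p)}M$ such that $v\in W(x)$, $\ip pv=H(x,p)$, and
\begin{equation}\label{eq:lift}
\ip{v}{\delta p}-\ip{q}{\delta x}=d(H|_M)(\delta x,\delta p)\qquad\text{for all }(\delta x,\delta p)\in T_{(x,p)}M .
\end{equation}
Every $\delta x\in\R^s$ occurs in \eqref{eq:lift}. So \eqref{eq:lift} determines $q$ as an affine function of $v$, with coefficients that are locally analytic on $M$. Hence $W_M$ is a convex system whose fibers have dimension at most $e$. Refining the partition, we may assume that this dimension is constant on each such $M$.

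Suppose that it equals $e$. We show that $p$ annihilates $\I(x)$ for all $(x,p)\in M$. The $v$-components of $W_M(x,p)$ have the same affine hull as $W(x)$. Therefore $H=\ip p{X_j(x)}$ on $M$ for $j=0,\dots,e$. It follows that the Hamiltonian field $\vec X_j=(X_j,-DX_j^\top p)$ satisfies \eqref{eq:lift}. The affine hull of $W_M(x,p)$ lies in $T_{(x,p)}M$ and contains a solution of \eqref{eq:lift} with $v=X_j(x)$. That solution is unique, so $\vec X_j$ is tangent to $M$. The functions $\ip p{X_j-X_0}$ vanish on $M$, and the derivative of $\ip pY$ along $\vec X_j$ is $\ip p{[X_j,Y]}$. Repeated differentiation proves the assertion.

\step{Step 4: conclusion.}
Take a subinterval on which $(\gamma,p)$ stays in one cell $M$ and $p$ does not annihilate $\I$. If the projection of $M$ has rank less than $s$, then $\gamma$ stays in its image, which has dimension less than $s$. The induction hypothesis applies to the restriction of $W$ to that image.

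Otherwise $(\gamma,p)$ is a trajectory of $W_M$, by \ref{S3} and \ref{S4}, and the fibers of $W_M$ have dimension less than $e$, by Step 3. This trajectory is rigid. Indeed, another one with the same endpoints has the same $x$-component, by rigidity of $\gamma$. It then has the same $p$-component, by \eqref{eq:lift} and Gr\"onwall's inequality. Apply the induction hypothesis to $W_M$ and compose the resulting models with the projection.
\end{proof}

\begin{proof}[Proof of \ref{m1}$\Rightarrow$\ref{m3} in Theorem \ref{thm:main}]
Adjoin to $x$ the variables $x^0\in\R$ and $z\in\R^m$. Let $W(x,x^0,z)$ consist of the vectors $(f(x)+G(x)u,\,v^0,\,u)$ with
\[
u\in\U,\qquad h_j(x,u)\le0\ \text{ for all }j,\qquad c(x,u)\le v^0\le\max_{\U}c(x,\cdot).
\]
This is a convex system by \ref{d:poly}--\ref{d:conv}. The unique optimal control $u^*$ gives the trajectory $\bigl(x^*,\int c(x^*,u^*),\int u^*\bigr)$. Any trajectory with the same endpoints comes from an admissible control of no larger cost. That control is $u^*$, and then $v^0=c(x^*,u^*)$ a.e. So the trajectory is rigid.

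By Proposition \ref{prop:rigid}, there is an open dense set of times on which it locally follows one of finitely many models $(M,X,\pi)$. There the given component of $u^*$ is the value along an integral curve of $X$ of the Nash function $\phi=X\pi_i$, where $\pi_i$ is the corresponding $z$-coordinate of $\pi$. In particular it is analytic. With $k=\dim M$, the image of $(\phi,X\phi,\dots,X^k\phi)$ has dimension at most $k$, so by \ref{S1} it lies in the zero set of a nonzero polynomial. Let $P$ be the product of these finitely many polynomials.
\end{proof}

\subsection{A single-input problem that emits prescribed labels}\label{subsec:labels}

A \emph{gap system} is a sequence of intervals $I_k=(a_k,b_k)$, $k\in\N$, with rational endpoints, whose closures are pairwise disjoint and lie in $(0,1)$, and whose union is dense. We write $K=[0,1]\setminus\bigcup_kI_k$.

Every open dense subset of $(0,1)$ contains the closed gaps of some gap system. To see this, run through all rational open intervals, and place a new gap in each one that meets no earlier gap. The set $K$ is nowhere dense. It has no isolated points, because the closed gaps are disjoint and avoid $0$ and $1$. Consequently every point of $K$ is the limit of a subsequence of $(a_k)$. Also, gaps accumulate at each $a_k$ from the left and at each $b_k$ from the right.

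The following proposition is the core of the construction.

\begin{proposition}\label{prop:labels}
Let $\mu\in\N$. There are a free polynomial problem with one input and nonnegative costs, a polynomial $\Theta$ of its state, and an $\R^\mu$-valued polynomial map $\Gamma$ of its state, all with rational coefficients, with the following property. For every gap system and every sequence $\mathsf d_k\in\Q^\mu$ there is an initial state for which exactly one control has zero cost. Along its trajectory the first state variable equals $t$, and
\[
\Theta=0\ \text{ on }K,\qquad \Theta\neq0\ \text{ and }\ \Gamma/\Theta=\mathsf d_k\ \text{ on }I_k .
\]
\end{proposition}

\begin{proof}
We first describe the gaps and labels as the solutions of a fixed system of exponential equations. We then build a signal whose derivatives reveal a candidate solution, and which can vanish twice only if the candidate is a true solution.

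\step{Step 1: exponential equations.}
Put $\ell_k=1/(b_k-a_k)$. Write each coordinate of $(a_k,\ell_k,\mathsf d_k)$ as $(n'-n'')/n'''$ with positive integers. This assigns distinct tuples $\mathbf n_k\in\N^{3\mu+6}$ to the gaps. Iterating $(x,y)\mapsto(x+y)^2+x$ and doubling the result gives a polynomial $\operatorname{code}$ that maps $\N^{3\mu+6}$ injectively into the even positive integers. Set
\[
\theta=\sum_k2^{-\operatorname{code}(\mathbf n_k)} .
\]
For $N\in\N$, the number $2^N\theta$ is an even integer, plus the $N$th binary digit of $\theta$, plus a number in $(0,1)$. Hence
\begin{equation}\label{eq:digit}
\sin(2^N\pi\theta)<0\iff N=\operatorname{code}(\mathbf n_k)\text{ for some }k.
\end{equation}

Consider equations $e^{\lambda}=\beta$, where $\lambda$ and $\beta$ are polynomials in real unknowns with coefficients in $\Q(i)$. A polynomial equation $\mathcal E=0$ is the case $e^0=1+\mathcal E$. An inequality $v>0$ is expressed by $e^{v'}=v$, with a new and uniquely determined unknown $v'$. We can therefore write the following conditions in this form:
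\begin{gather*}
e^{\kappa}=2,\qquad e^{i\varpi}=-1,\quad 3<\varpi<4,\qquad e^{2i\varpi n}=1,\quad n>0\ \text{ for each entry $n$ of }\mathbf n,\\
e^{\kappa\operatorname{code}(\mathbf n)}=\rho,\qquad e^{i\varpi\rho\vartheta}=\alpha_1+i\alpha_2,\qquad \alpha_2<0 .
\end{gather*}
We add an equation $n'''v=n'-n''$ for each coordinate $v$ of an unknown vector $(a,\ell,\mathsf d)$. The system does not depend on the gaps or the labels. By \eqref{eq:digit}, its solutions with $\vartheta=\theta$ are in bijection with the indices $k$, and the $k$th one has $(a,\ell,\mathsf d)=(a_k,\ell_k,\mathsf d_k)$.

Next we separate the exponents. Number the equations $j=2,\dots,J$, put $\Lambda=1+\sum_j|\lambda_j|^2$, and introduce two real unknowns forming a complex number $\beta_1$. Add the equation $e^{\lambda_1}=\beta_1$ with $\lambda_1=-(1+i)\Lambda$. For $j\ge2$ replace $(\lambda_j,\beta_j)$ by $(\lambda_j+(2j-1)\lambda_1,\ \beta_j\beta_1^{2j-1})$. Every solution extends uniquely to the new system, and no other solutions appear. The old exponents have modulus at most $\Lambda/2$. Hence, writing $\zeta\in\R^L$ for the vector of all unknowns, we have for \emph{every} $\zeta$:
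\begin{equation}\label{eq:separate}
\operatorname{Re}\lambda_j<0,\qquad \operatorname{Im}\lambda_j<0,\qquad \operatorname{Re}\lambda_1,\dots,\operatorname{Re}\lambda_J\ \text{ are distinct}.
\end{equation}
Let $\zeta^k$ be the $k$th solution with $\vartheta=\theta$. The $\rho$-coordinates of these solutions are distinct powers of $4$, so
\begin{equation}\label{eq:summable}
\sum_k(1+|\zeta^k|^2)^{-1}\le1 .
\end{equation}

\step{Step 2: the signal.}
For $(t,\zeta,E)\in\R\times\R^L\times\C^J$ define
\begin{gather*}
s=\ell(t-a),\qquad B_j=1+(\beta_j-1)s,\qquad A=t^{5L+5}+\sum_{i=1}^L\zeta_it^{5i}+L+|\zeta|^2,\\
F=s^2(1-s)^2A+\sum_{j=1}^J|E_j-B_j|^2 .
\end{gather*}
Let $\X$ be the real vector field given by $\dot t=1$, $\dot\zeta=0$, $\dot E_j=\ell\lambda_jE_j$. We parametrize its orbits by $t$.

For $t\in[0,1]$ we have $A\ge3L/4>0$. So $F$ vanishes at such a $t$ precisely when $s\in\{0,1\}$ and $E_j=B_j$ for all $j$. This gives the verification property:
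\begin{equation}\label{eq:verify}
\parbox{0.84\linewidth}{if $\ell\neq0$ and $F$ vanishes at two distinct times in $[0,1]$ along an orbit, then these are the times with $s=0$ and $s=1$, the orbit is $E_j=e^{\lambda_js}$, and $e^{\lambda_j}=\beta_j$ for all $j$.}
\end{equation}

Put $n_0=5L+10+5J$, $n=2n_0-1$ and $r=n+3$. Choose $C,M\in\N$ such that
\begin{equation}\label{eq:amplitude}
|\X^j(F^r)|\le C(1+|\zeta|^2)^{M-1}\quad\text{for }0\le j\le n+2,\ t\in[0,1],\ \max_i|E_i|\le1 .
\end{equation}
Define
\[
Y_j=\frac{\X^j(F^r)}{C(1+|\zeta|^2)^M},\qquad \mathcal N=\ell F\prod_j|E_j|^2|\beta_j-1|^2,\qquad \Omega=\{\mathcal N\ne0\}.
\]

\step{Step 3: the derivatives of the signal determine $(\zeta,E)$.}
Call a function on $\Omega$ \emph{readable} if it is a quotient of two polynomials in $(t,Y_0,\dots,Y_n)$, with coefficients in $\Q(i)$, whose denominator vanishes nowhere on $\Omega$. Readable functions are closed under sums, products, conjugation, and division by nowhere vanishing readable functions. We claim that $\zeta$ and $E$ are readable.

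Put $\phi_j=\X^jF/F$. Since $\phi_1=Y_1/(rY_0)$ and $\phi_{j+1}=\X\phi_j+\phi_1\phi_j$, the functions $\phi_0,\dots,\phi_n$ are readable. Expand
\[
F=\Pi+\sum_j\bigl(|E_j|^2-\bar B_jE_j-B_j\bar E_j\bigr),\qquad \Pi=s^2(1-s)^2A+\sum_j|B_j|^2 .
\]
Along the orbit through a point of $\Omega$, this is an exponential polynomial in $t$. Its exponents $0$, $2\ell\operatorname{Re}\lambda_j$, $\ell\lambda_j$, $\ell\bar\lambda_j$ are distinct by \eqref{eq:separate}. Their polynomial coefficients have exact degrees $5L+9$, $0$, $1$, $1$. The minimal constant coefficient equation for $F$ therefore has the characteristic polynomial
\[
\chi(\tau)=\tau^{5L+10}\prod_j(\tau-2\ell\operatorname{Re}\lambda_j)(\tau-\ell\lambda_j)^2(\tau-\ell\bar\lambda_j)^2=\tau^{n_0}+\sum_{j<n_0}\chi_j\tau^j .
\]
By minimality, $F,\X F,\dots,\X^{n_0-1}F$ are linearly independent solutions of that equation. Their Wronskian never vanishes, so $\det(\phi_{i+j})_{0\le i,j<n_0}\ne0$ on $\Omega$. The linear equations $\sum_{j<n_0}\chi_j\phi_{i+j}=-\phi_{i+n_0}$, $0\le i<n_0$, show that the $\chi_j$ are readable. The same recurrence then makes every $\phi_j$ readable.

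Suppose that $\chi=\chi'\chi''$, where the factors are monic, have readable coefficients, and are coprime at every point of $\Omega$. The B\'ezout identity $b'\chi'+b''\chi''=1$, with $\deg b'<\deg\chi''$ and $\deg b''<\deg\chi'$, is a linear system whose determinant is the nonzero resultant. So $b''$ has readable coefficients. The part of $F$ annihilated by $\chi'(\X)$ is $b''(\X)\chi''(\X)F$. Hence this part and all its derivatives, divided by $F$, are readable.

Apply this with $\chi'=\tau^{5L+10}$. All the quotients $\X^j\Pi/F$ are readable. By Taylor's formula, so are the coefficients of the polynomial $t\mapsto\Pi$, divided by $F$. The coefficient of $t^{5L+9}$ is $\ell^4$, and that of $t^{5i+4}$ is $\ell^4\zeta_i$ for $1\le i\le L$. Thus $\zeta$ is readable. In particular $\ell$ is readable, and hence so is $F$.

Now take $\chi'=(\tau-\ell\lambda_j)^2$. Then $\bar B_jE_j$ and its derivative are readable, and
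\[
(\X-\ell\lambda_j)(\bar B_jE_j)=\ell(\bar\beta_j-1)E_j
\]
shows that $E_j$ is readable. This proves the claim.

Taking real and imaginary parts and a common real denominator, we obtain a rational map $\Psi$ of $(t,y_0,\dots,y_n)$, with rational coefficients and denominator $\Delta$, such that
\begin{equation}\label{eq:decode}
\Delta(t,Y_0,\dots,Y_n)\ne0,\qquad \Psi(t,Y_0,\dots,Y_n)=(\zeta,E)\qquad\text{on }\Omega .
\end{equation}
Define the polynomial
\[
\Theta=y_0\,\Delta^{1+\deg\mathcal N}\,\mathcal N(t,\Psi).
\]
It is nonzero precisely when $y_0\Delta\ne0$ and $(t,\Psi)\in\Omega$. Since $\Delta$ divides $\Theta$, the map $\Theta\Psi$ is polynomial. Let $\Gamma$ be its $\mathsf d$-component.

\step{Step 4: the problem, and a control of zero cost.}
Let $\mathcal E$ be a polynomial in the state variables and the components of $\Psi$. Then $\Theta^{1+\deg\mathcal E}\mathcal E$ is a polynomial in the state variables, and it vanishes precisely where $\Theta=0$ or $\mathcal E=0$. To \emph{impose} $\mathcal E=0$ will mean to add the square of this polynomial to the running cost.

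The state is $(t,y_0,\dots,y_{n+1},R,\hat\theta)$, and the dynamics are
\[
\dot t=1,\qquad \dot y_j=y_{j+1}\ \ (0\le j\le n),\qquad \dot y_{n+1}=u,\qquad \dot R=-\Theta^2,\qquad \dot{\hat\theta}=0 .
\]
The terminal cost is $y_0^2+R^2$. The running cost is obtained by imposing
\begin{equation}\label{eq:imposed}
y_j=Y_j(t,\Psi)\quad(0\le j\le n+1),\qquad \vartheta(\Psi)=\hat\theta,
\end{equation}
after clearing the positive denominator of $Y_j$. Here $\vartheta(\Psi)$ is the $\vartheta$-coordinate of $\Psi$.

Let $y^k$ equal $Y_0$ along the orbit $\zeta=\zeta^k$, $E_j=e^{\lambda_js}$ for $t\in I_k$, and zero elsewhere. Along this orbit $F$ is positive on $I_k$ and vanishes at $a_k$ and $b_k$. Since $r=n+3$, we have $y^k\in\mathcal C^{n+2}$. By \eqref{eq:separate}, $|E_j|\le1$ on $I_k$ and $|\beta_j|<1$, so this piece of orbit lies in $\Omega$.

By \eqref{eq:summable} and \eqref{eq:amplitude}, the series $y^*=\sum_ky^k$ converges in $\mathcal C^{n+2}$, and $u^*=(y^*)^{(n+2)}$ takes values in $[-1,1]$. On $K$ we have $y^*=0$, hence $\Theta=0$. On $I_k$, \eqref{eq:decode} gives $\Theta\ne0$ and $\Gamma/\Theta=\mathsf d_k$, and \eqref{eq:imposed} holds with $\hat\theta=\theta$. Put $R_k=\int_{I_k}\Theta^2\,dt>0$, evaluated along $y^*$. For the initial state
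\[
t=0,\qquad y_0=\dots=y_{n+1}=0,\qquad R=\sum_kR_k,\qquad \hat\theta=\theta,
\]
the control $u^*$ has zero cost.

\step{Step 5: uniqueness.}
Take any control of zero cost and write $y=y_0$. Then $y(0)=y(1)=0$, so $\{t:\Theta\ne0\}$ is an open subset of $(0,1)$. The equations \eqref{eq:imposed} hold on it. Let $(t_-,t_+)$ be a component, and fix $t_*$ in it.

Consider the orbit of $\X$ through the point $(t_*,\Psi)\in\Omega$, where $\Psi$ is evaluated at time $t_*$. Let $\hat y$ be the value of $Y_0$ along this orbit, and let $\hat I\subset\R$ be the component of $\{F\ne0\}$ containing $t_*$. Over $\hat I$ the orbit lies in $\Omega$. By \eqref{eq:imposed} and \eqref{eq:decode}, $y$ on $(t_-,t_+)$ and $\hat y$ on $\hat I$ both solve
\[
y^{(n+1)}=Y_{n+1}\bigl(t,\Psi(t,y,\dots,y^{(n)})\bigr),
\]
with the same data at $t_*$. The right-hand side is analytic where $\Theta\ne0$. So $y=\hat y$ on the intersection of the two intervals, and their first $n$ derivatives agree at its endpoints as well.

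If such an endpoint lay in $\hat I$, then $\Theta\ne0$ there, and it would also lie in $(t_-,t_+)$. If it lay in $(t_-,t_+)$, then $\hat y=y\ne0$ there, and it would also lie in $\hat I$. An endpoint of the intersection cannot lie in both open intervals. Hence $\hat I=(t_-,t_+)$, and $F$ vanishes at $t_-$ and at $t_+$.

By \eqref{eq:verify} and the last equation of \eqref{eq:imposed}, we have $\zeta=\zeta^k$ for some $k$, $(t_-,t_+)=I_k$, and $y=y^k$ on $I_k$. Thus $\{\Theta\ne0\}$ is a union of gaps, and $R(1)$ is the sum of the $R_k$ over the gaps that are missing from it. Since $R(1)=0$, none is missing. So $y=y^*$ on a dense set, and hence everywhere.
\end{proof}

\subsection{Sufficiency, and the universal problem}\label{subsec:sufficiency}

The labels are rational, whereas the arcs of $w$ have arbitrary real initial conditions. We will recover these as limits of the information carried by neighboring gaps. The next lemma prepares this.

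\begin{lemma}\label{lem:round}
Fix a gap system and an integer $N\ge0$. Let $Z_0,Z_1$ be functions that are smooth on each $\bar I_k$. Let $V_0\in W^{N+1,\infty}(0,1)$ be a polynomial of degree at most $2N+1$ on each $I_k$. Then there are rational numbers $\sigma_k\in(0,2^{-k}]$, polynomials $q_k$ of degree at most $2N+1$ with rational coefficients, and $V\in W^{N+1,\infty}(0,1)$ such that
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $V=q_k+\sigma_kZ_0+\sigma_k^2Z_1$ on $I_k$ for every $k$;
\item $V-V_0$ and its first $N$ derivatives vanish at $0$, while its derivative of order $N+1$ is bounded by $1$ and vanishes a.e.\ on $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct $V_k=V_{k-1}+\psi_k$ so that (a) holds on $I_1,\dots,I_k$ and $V_k$ is a polynomial of degree at most $2N+1$ on every later gap. Choose gaps $I'$ to the left and $I''$ to the right of $I_k$, so close to it that the convex hull of $I'\cup I''$ meets none of $\bar I_1,\dots,\bar I_{k-1}$. Given $\sigma_k$ and $q_k$, define $\psi_k$ as follows.
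\begin{itemize}[leftmargin=*]
\item On $\bar I_k$ it equals $q_k+\sigma_kZ_0+\sigma_k^2Z_1-V_{k-1}$.
\item From $\bar I_k$ up to $I'$, and up to $I''$, it is continued by its Taylor polynomials of degree $N$ at $a_k$ and $b_k$.
\item To the left of $I'$ and to the right of $I''$ it is zero.
\item On $I'$ and $I''$ it is the Hermite interpolant of degree at most $2N+1$ that makes $\psi_k$ of class $\mathcal C^N$.
\end{itemize}
Then $\psi_k^{(N+1)}=0$ a.e.\ outside $I'\cup I_k\cup I''$. Take $\sigma_k$ small and $q_k$ close to the polynomial $V_{k-1}|_{I_k}$, both rational, so that $\|\psi_k^{(N+1)}\|_\infty\le2^{-k}$. The function $V=V_0+\sum_k\psi_k$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Take the problem of Proposition \ref{prop:labels} with $\mu=2$, and call its input $u_2$. Read the label $\Gamma/\Theta$ as the coefficients of an affine function $q$. Adjoin a state $z$ with $\dot z=u_1$ and $z(0)=0$, and impose $z=q(t)$ in the sense of Step 4 above. This problem is fixed.

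Given $w$ and $K_0$, choose a gap system with $K\supset K_0$. Apply Lemma \ref{lem:round} with $N=0$, $Z_0=Z_1=0$ and $V_0(t)=\int_0^tw\mathbf 1_K$. Then $V(0)=0$, $|\dot V|\le1$, $\dot V=w$ a.e.\ on $K$, and $V=q_k$ on $I_k$. Choose the initial state that produces the labels $q_k$. A control has zero cost if and only if $u_2$ is the control of Proposition \ref{prop:labels} and $z=V$ on every gap. Since the gaps are dense, the latter condition means $u_1=\dot V$. The last assertion follows because closed nowhere dense sets can have measure arbitrarily close to $1$.
\end{proof}

\begin{proof}[Proof of \ref{m3}$\Rightarrow$\ref{m2} in Theorem \ref{thm:main}]
Fix $\nu$ and put $N=\nu+1$.

\step{The problem $\mathbf P_\nu$.}
Take the problem of Proposition \ref{prop:labels}, with input $u_2$. A label consists of the coefficients of a polynomial $q$ of degree at most $2N+1$, two numbers $\sigma$ and $\sigma'$, and numbers $\epsilon_\alpha$ indexed by the multi-indices $\alpha$ in $\nu+1$ variables with $|\alpha|\le\nu$. Adjoin constant states holding the coefficients of a polynomial $P$ of degree at most $\nu$. Adjoin also the states
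\[
\dot z_0=z_1,\quad \dot z_1=u_1,\qquad \dot v_j=v_{j+1}\ \ (0\le j<N),\quad \dot v_N=u_3,
\]
all starting at zero. Define polynomials in the states and the label recursively by
\begin{equation}\label{eq:zj}
z_{j+1}:=(\sigma')^2\bigl(v_j-q^{(j)}(t)-\sigma z_j\bigr),\qquad j=1,\dots,N .
\end{equation}
Impose the two equations
\begin{equation}\label{eq:link}
v_0=q(t)+\sigma z_0+\sigma^2z_1,\qquad \sum_\alpha\epsilon_\alpha\,(\partial^\alpha P)(z_2,\dots,z_{\nu+2})=0 .
\end{equation}
This is a free problem with three inputs and rational coefficients, and it depends only on $\nu$.

\step{The initial state.}
Let $w$, $O$ and $P$ be as in Definition \ref{def:dda}. On each component of $O$, consider the nonzero polynomials $\partial^\alpha P$ that vanish identically along $(w,\dots,w^{(\nu)})$, and choose one of least degree, say $Q$. It is not constant. Let $w^{(i)}$ be the highest derivative occurring in it. By minimality and analyticity, $\partial Q/\partial w^{(i)}$ has only isolated zeros along $w$ on that component. Remove these zeros from $O$, and choose a gap system whose closed gaps lie in the remaining open dense set.

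Put $Z_1(t)=\int_0^tw$ and $Z_0(t)=\int_0^tZ_1$. Apply Lemma \ref{lem:round} with $V_0=0$. Give $I_k$ the label $q=q_k$, $\sigma=\sigma_k$, $\sigma'=1/\sigma_k$, with $\epsilon_\alpha=1$ for the multi-index chosen on $I_k$ and $\epsilon_\alpha=0$ for the others. Proposition \ref{prop:labels} supplies the corresponding initial state, and the constant states are set to the coefficients of $P$.

Suppose that $u_2$ is the control $u_2^*$ given by that proposition and that the first equation of \eqref{eq:link} holds on $I_k$. That equation is a linear differential equation for $z_0$, with $v_0\in\mathcal C^N$. So $z_0\in\mathcal C^{N+1}(\bar I_k)$, and \eqref{eq:zj} gives $z_j=z_0^{(j)}$ for $j\le\nu+2$. The second equation of \eqref{eq:link} then says that $u_1=\ddot z_0$ solves $Q=0$ on $I_k$. In particular, the control $(w,u_2^*,V^{(N+1)})$ has zero cost.

\step{Uniqueness.}
Let $u$ be any control of zero cost. Then $u_2=u_2^*$, and \eqref{eq:link} holds on every closed gap. Subtracting the identity in Lemma \ref{lem:round}(a) gives
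\begin{equation}\label{eq:pin}
v_0-V=\sigma_k(z_0-Z_0)+\sigma_k^2(z_1-Z_1)\qquad\text{on }\bar I_k .
\end{equation}
The functions $z_0,z_1,Z_0,Z_1$ are bounded by $1$, so $|v_0-V|(a_k)\le4\sigma_k\to0$. Every point of $K$ is the limit of a subsequence of $(a_k)$, and hence $v_0=V$ on $K$. In particular the left-hand side of \eqref{eq:pin} vanishes at $a_k$. Dividing by $\sigma_k$, we obtain $|z_0-Z_0|(a_k)\le2\sigma_k\to0$. Hence $z_0=Z_0$ on $K$ as well.

Since $K$ has no isolated points, it follows that $z_1=Z_1$ and $v_j=V^{(j)}$ on $K$ for $j\le N$. By \eqref{eq:zj}, the functions $u_1\in\mathcal C^\nu(\bar I_k)$ and $w$ have the same derivatives of orders $0,\dots,\nu$ at $a_k$. Both solve $Q=0$ on $\bar I_k$, and $\partial Q/\partial w^{(i)}\ne0$ along $w$ there. The set of points of $\bar I_k$ at which these derivatives agree is closed and nonempty. It is also relatively open, by the implicit function theorem and uniqueness for ordinary differential equations. (If $i=0$, both functions are locally constant near such a point.)

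Thus $u_1=w$ on $I_k$, and therefore $z_0=Z_0$ and $v_0=V$ on $I_k$. These two identities now hold on all of $[0,1]$, so $u=(w,u_2^*,V^{(N+1)})$.

The implication \ref{m2}$\Rightarrow$\ref{m1} is trivial, and the proof of Theorem \ref{thm:main} is complete.
\end{proof}

\subsection{One input}\label{subsec:one}

The argument below is the classical differentiation of the switching function (see \cite{Sus86,Agr95}), carried out on a measurable set of times.

\begin{proof}[Proof of Theorem \ref{thm:one}]
Adjoin the time and the accumulated running cost to the state, and write the system as $\dot x=f+ug$. No other admissible control has the same endpoint as $u^*$. Put $E_j=\{t:|u^*(t)|\le1-1/j\}$ and $E=\bigcup_jE_j$. Outside $E$ we have $u^*=\pm1$, so we may assume that $E$ has positive measure.

By Nagano's theorem \cite[Chapter 5]{AS04}, all trajectories lie in an immersed analytic manifold $\mathcal O$ with tangent space $\R f\oplus\I$. Here $\I$ is spanned by $g$ and its iterated brackets with $f$ and $g$, and it is the kernel of $dt$ on $T\mathcal O$. The endpoint map takes values in the slice $\mathcal O\cap\{t=1\}$, whose tangent space is $\I$.

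Suppose that the differential of the endpoint map, restricted to bounded variations supported in some $E_j$, were onto $\I$. Choose $\dim\I+1$ linearly independent such variations whose images span $\I$. The implicit function theorem would then give other admissible controls with the same endpoint, which is impossible. The images for different $j$ are nested subspaces. So some covector at the endpoint annihilates all of them and does not annihilate $\I$.

Transport this covector by the adjoint equation on $\mathcal O$ to obtain $p(t)$. Then $\ip pg=0$ a.e.\ on $E$. Moreover $p(t)$ never annihilates $\I$, because the flow preserves $dt$.

For each iterated bracket $Y$, the function $H_Y=\ip pY$ is Lipschitz, and $\dot H_Y=H_{[f,Y]}+u^*H_{[g,Y]}$ a.e. This derivative vanishes a.e.\ on $\{H_Y=0\}$. For almost every $t\in E$, a shortest bracket that $p(t)$ does not annihilate has the form $[f,Y]$ or $[g,Y]$, with $H_Y(t)=0$. It follows that $H_{[g,Y]}(t)\ne0$ and
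\[
u^*(t)=-H_{[f,Y]}(t)/H_{[g,Y]}(t).
\]
There are countably many $Y$, and each quotient is Lipschitz on each set $\{|H_{[g,Y]}|\ge1/j\}$. This proves the first assertion.

For the second, let $\beta_j(t)$ be the $j$th binary digit of $t$, and put $w=\sum_k2^{-k}\beta_{2k}$. The involution $\iota_k$ that flips digit $2k$ preserves measure, moves $t$ by $4^{-k}$, and changes $w$ by $2^{-k}$. If $S$ has positive measure, then so does $S\cap\iota_kS$ for all large $k$, as one sees by approximating $S$ by unions of dyadic intervals. Hence $w$ is not Lipschitz on $S$.
\end{proof}

\section{Illustrations and consequences for mesh refinement}\label{sec:illustrations}

\subsection{Functions that do and do not occur}
Let $K_0$ be a Cantor set of positive measure. Every measurable $w:[0,1]\to[-1,1]$ that vanishes off $K_0$ is the first component of a unique optimal control of $\mathbf P_1$. So is every such $w$ that is constant on each complementary interval of $K_0$, whatever the constants are.

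On the other hand, the reciprocal of Euler's gamma function, evaluated at $t+2$, is analytic and takes values in $[1/2,1]$. By H\"older's theorem \cite{Hol87} it satisfies no algebraic differential equation. It therefore does not agree, on any interval, with a component of the unique optimal control of a polynomial problem.

\subsection{Best approximation can be arbitrarily slow}

\begin{corollary}\label{cor:slow}
For each $N\in\N$ let $\mathcal V_N$ be a set of functions on $[0,1]$ with $\sup_{v\in\mathcal V_N}\operatorname{Var}v<\infty$, and let $\varepsilon_N\to0$. There is an initial state for which $\mathbf P_2$ has a unique optimal control $u^*$, the component $u_1^*$ is continuous, and
\[
\inf_{v\in\mathcal V_N}\|u_1^*-v\|_{L^\infty}\ \ge\ \inf_{v\in\mathcal V_N}\|u_1^*-v\|_{L^1}\ \ge\ \varepsilon_N\qquad\text{for all large }N .
\]
\end{corollary}

\begin{proof}
Let $T_N\ge1$ bound the variation on $\mathcal V_1\cup\dots\cup\mathcal V_N$. Choose $N_1<N_2<\cdots$ such that $\varepsilon_N\le4^{-k-1}$ for $N\ge N_k$, and choose integers $n_k\ge4^{k+1}T_{N_{k+1}}$. On $J_k=[2^{-k},2^{1-k}]$ let $w$ be a triangular wave of amplitude $2^{-k}$ and mean zero, with $n_k$ full periods, vanishing at both ends. Put $w(0)=0$. Then $w$ is continuous and $w''=0$ on an open dense set. By Theorem \ref{thm:main}, $w=u_1^*$ for some initial state of $\mathbf P_2$.

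The function $g_k=\mathbf 1_{J_k}\operatorname{sgn}w$ has a primitive that is bounded by $1/n_k$ and vanishes outside $J_k$. For $N_k\le N<N_{k+1}$ and $v\in\mathcal V_N$, integration by parts gives
\[
\|w-v\|_{L^1}\ge\int_0^1(w-v)g_k\ge\tfrac12\,4^{-k}-\frac{\operatorname{Var}v}{n_k}\ge4^{-k-1}\ge\varepsilon_N .\qedhere
\]
\end{proof}

\begin{remark}
Clipping an approximant to $[-1,1]$ cannot increase its error. Hence the corollary applies to every family whose members have a number of monotone pieces bounded in terms of $N$. This includes piecewise polynomials of degree at most $N$ with $N$ free knots. It also includes sums of $N$ Gaussians with free centers, widths and coefficients, such as the quasi-interpolants on piecewise uniform grids in \cite{GDC24}. Indeed, a nonzero sum $\sum_{i\le N}p_ie^{q_i}$ with $\deg p_i\le D$ and $\deg q_i\le2$ has at most $(2^N-1)(D+1)$ real zeros. To see this, divide by $e^{q_N}$, differentiate $D+1$ times, and use Rolle's theorem and induction. The bound concerns best approximation, so it holds for every rule of localization and refinement.
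\end{remark}

\section{Discussion and concluding remarks}

For polynomial problems that are convex in the control, the components of unique optimal controls are exactly the densely differentially algebraic functions. A numerical method may thus count on analytic arcs that fill a dense set of times and solve one algebraic differential equation. Without further hypotheses, it cannot count on these arcs filling a substantial part of the horizon, on any regularity elsewhere, or on any rate of approximation. Hypotheses such as those used for the uniform estimates in \cite{GDC24} cannot simply be replaced by the assumption that the data are polynomial.

The results have limits. They describe one component of the control; in our constructions the other inputs are auxiliary. The constructed problems have large dimension and degree, are not convex in the state, and are highly degenerate, so they say nothing about generic data. We do not know whether three inputs can be lowered to two in Theorem \ref{thm:main}. For one input, which is the setting of Sussmann's original question, Theorem \ref{thm:one} gives an additional necessary condition for free problems, but we have no characterization.

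\begin{thebibliography}{BDLS07}

\bibitem[Agr95]{Agr95} A.~A. Agrachev, \emph{On regularity properties of extremal controls}, J. Dynam. Control Systems \textbf{1} (1995), 319--324.

\bibitem[AS04]{AS04} A.~A. Agrachev and Yu.~L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem[BCR98]{BCR98} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem[BDLS07]{BDLS07} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota, \emph{Clarke subgradients of stratifiable functions}, SIAM J. Optim. \textbf{18} (2007), 556--572.

\bibitem[Bos86]{Bos86} M.~Boshernitzan, \emph{Universal formulae and universal differential equations}, Ann. of Math. \textbf{124} (1986), 273--291.

\bibitem[BP20]{BP20} O.~Bournez and A.~Pouly, \emph{A universal ordinary differential equation}, Log. Methods Comput. Sci. \textbf{16} (2020); arXiv:1702.08328.

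\bibitem[BS19]{BS19} F.~Boarotto and M.~Sigalotti, \emph{Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities}, Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire \textbf{36} (2019); arXiv:1705.10055.

\bibitem[Cla83]{Cla83} F.~H. Clarke, \emph{Optimization and Nonsmooth Analysis}, Wiley, 1983.

\bibitem[Cla13]{Cla13} F.~H. Clarke, \emph{Functional Analysis, Calculus of Variations and Optimal Control}, Springer, 2013.

\bibitem[DH01]{DH01} A.~L. Dontchev and W.~W. Hager, \emph{The Euler approximation in state constrained optimal control}, Math. Comp. \textbf{70} (2001), 173--203.

\bibitem[DP11]{DP11} A.~Daniilidis and C.~H.~J. Pang, \emph{Continuity and differentiability of set-valued maps revisited in the light of tame geometry}, J. London Math. Soc. \textbf{83} (2011), 637--658.

\bibitem[Ful63]{Ful63} A.~T. Fuller, \emph{Study of an optimum non-linear control system}, J. Electronics Control \textbf{15} (1963), 63--71.

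\bibitem[GDC24]{GDC24} S.~Ganguly, R.~A. D'Silva, and D.~Chatterjee, \emph{QuITO v.2: Trajectory optimization with uniform error guarantees under path constraints}, arXiv:2404.13681, 2024.

\bibitem[Hag79]{Hag79} W.~W. Hager, \emph{Lipschitz continuity for constrained processes}, SIAM J. Control Optim. \textbf{17} (1979), 321--338.

\bibitem[H\"ol87]{Hol87} O.~H\"older, \emph{Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu gen\"ugen}, Math. Ann. \textbf{28} (1887), 1--13.

\bibitem[Ric68]{Ric68} D.~Richardson, \emph{Some undecidable problems involving elementary functions of a real variable}, J. Symbolic Logic \textbf{33} (1968), 514--520.

\bibitem[Rub81]{Rub81} L.~A. Rubel, \emph{A universal differential equation}, Bull. Amer. Math. Soc. \textbf{4} (1981), 345--349.

\bibitem[Sus86a]{Sus86} H.~J. Sussmann, \emph{A weak regularity theorem for real analytic optimal control problems}, Rev. Mat. Iberoamericana \textbf{2} (1986), 307--317.

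\bibitem[Sus86b]{Sus86b} H.~J. Sussmann, \emph{Trajectory regularity and real analyticity: some recent results}, Proc. 25th IEEE Conference on Decision and Control, 1986.

\bibitem[ZB94]{ZB94} M.~I. Zelikin and V.~F. Borisov, \emph{Theory of Chattering Control}, Birkh\"auser, 1994.

\end{thebibliography}

\end{document}
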